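# Polynomial-Time Data Filtering: Nearly Tight Rates under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

A data filter uses $N_{\mathsf S}$ examples from a target distribution to find more of them in a pool of $N_{\mathsf B}$ examples, a fraction $p\le 1/2$ of which come from the target. Suppose features lie in the unit ball and a hyperplane separates the target from the rest with margin $\gamma$. A known filter then has total variation error $\tilde O(1/(\gamma^2N))$, where $N=\min\{N_{\mathsf S},pN_{\mathsf B}\}$. Whether this rate is attainable in polynomial time was left open.

We show that it is not, assuming that Learning with Errors (LWE) with polynomial modulus is hard for polynomial-size circuits. For efficient algorithms that may also request the true labels of $Q\le N$ pool examples, the best worst-case error is
$$\min\Big\{\frac1{\gamma\sqrt N},\ \frac1{\gamma^2Q}\Big\},$$
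up to a factor $N^{\tau}$ for any constant $\tau>0$. The lower bound requires polynomially related sample sizes and $N^{-1/2}\le\gamma\le N^{-\Omega(1)}$, and it applies to filters of any form. In this regime, efficient filtering without labels attains essentially the square root of the statistical rate, and no better.

## 1 Introduction

Training corpora are often built by fitting a simple classifier to a small curated dataset and keeping the part of a large pool that it accepts. Anonymous (2026) gave a statistical justification for this practice. If the curated distribution is linearly separable from the rest of the pool, then a filter learned from $N$ examples can have total variation error of order $1/N$. This is far below the $1/\sqrt N$ sampling error of the curated data, so filtering can improve a downstream task quadratically.

That filter solves a nonconvex problem, in time exponential in a power of the inverse margin. Its authors ask whether an efficient method, perhaps with a richer class of filters, has a similar guarantee. They also point out the expensive alternative that filtering is meant to avoid: annotating as many pool examples as there are curated ones.

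We study these two issues together. How accurate can an efficient filter be, and how many annotations does it take to make up the difference?

### 1.1 Our results

**Model.** The pool distribution is $\mathsf B=p\,\mathsf S+(1-p)\,\mathsf O$, where $\mathsf S$ is the target and $p\le1/2$. All points lie in the unit ball of $\mathbb R^d$. A hyperplane separates $\mathsf S$ from $\mathsf O$ with margin $\gamma$, apart from *overlap* masses $\varepsilon_{\mathsf S}$ and $\varepsilon_{\mathsf O}$ (Definition 1).

An algorithm receives $N_{\mathsf S}$ samples from $\mathsf S$ and $N_{\mathsf B}$ samples from $\mathsf B$. We also allow it $Q\ge0$ *annotations*: it may adaptively choose $Q$ of its pool examples and learn which component produced each. It outputs a filter $f:\mathbb R^d\to\{0,1\}$. Its error is $d_{\rm tv}(\mathsf B^f,\mathsf S)$, where $\mathsf B^f$ is $\mathsf B$ conditioned on $f=1$. Throughout,
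$$N:=\min\{N_{\mathsf S},\,pN_{\mathsf B}\},\qquad \rho:=\min\Big\{\frac1{\gamma\sqrt N},\ \frac1{\gamma^2Q}\Big\},$$
with the second term omitted when $Q=0$.

With unlimited time and no annotations, error $\tilde O(\varepsilon_{\mathsf S}+\varepsilon_{\mathsf O}/p+1/(\gamma^2N))$ is achievable (Anonymous, 2026, Theorem 7). In polynomial time we obtain the following.

**Theorem 1.** *There are polynomial-time algorithms that output a linear filter $f$ satisfying the following with probability at least $1-\delta$.*

*(a) With no annotations, and without knowing $p,\gamma,\varepsilon_{\mathsf S},\varepsilon_{\mathsf O}$,*
$$d_{\rm tv}(\mathsf B^f,\mathsf S)\le\tilde O\Big(\frac{\varepsilon_{\mathsf S}+\varepsilon_{\mathsf O}/p}{\gamma}+\frac1{\gamma\sqrt N}\Big).$$

*(b) With zero overlap, known $\gamma$, and $1\le Q\le N$ annotations, $d_{\rm tv}(\mathsf B^f,\mathsf S)\le\tilde O(1/(\gamma^2Q))$.*

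**Lower bounds.** Our main result is that, at zero overlap, the better of these two rates is nearly optimal among all efficient algorithms.

**Theorem 2.** *Assume LWE (Assumption 1) and fix $\tau\in(0,1/2)$. Let $N$ be sufficiently large, and suppose that*
$$N^{-1/2}\le\gamma\le N^{-\tau},\qquad p\le\tfrac12,\qquad Q\le N,\qquad N_{\mathsf S},N_{\mathsf B}\le N^{1/\tau}.$$
*Consider any algorithm given by a randomized circuit of size at most $N^{1/\tau}$, which may depend on all these parameters and may output any circuit $f$. There is a zero-overlap instance with margin $\gamma$ and dimension $d\le N$ on which, with probability at least $9/10$,*
$$d_{\rm tv}(\mathsf B^f,\mathsf S)>N^{-\tau}\rho .$$
*If Assumption 1 holds against circuits of size $2^{n^c}$ for some $c>0$, then the size bound can be raised to $2^{N^{c'}}$ for some $c'=c'(c,\tau)>0$.*

In this regime, a polynomial surplus of one kind of sample does not compensate for a shortage of the other. Annotations give essentially no benefit until $Q$ reaches about $\sqrt N/\gamma$. If $\gamma^2N\ge N^{\Omega(1)}$, recovering the statistical rate takes $Q=N^{1-o(1)}$ annotations.

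One might hope to bypass the filter, either by training a generative model or by using the pool directly in the downstream task. Neither helps in the worst case.

**Theorem 3.** *Keep the assumptions of Theorem 2, and let $N=N_{\mathsf S}$. Each statement below holds with probability at least $9/10$ on some zero-overlap instance with margin $\gamma$. Its pool distribution $\mathsf B$ depends only on the parameters, and so may be known to the algorithm.*

*(a) If the algorithm outputs a circuit that samples a distribution $\widehat{\mathsf S}$, then $d_{\rm tv}(\widehat{\mathsf S},\mathsf S)>N^{-\tau}\rho$.*

*(b) If it outputs a vector $\hat m$, then $\|\hat m-\mathbb E_{\mathsf S}[x]\|>N^{-\tau}\gamma\rho$.*

For example, take $Q=0$ and $\gamma=N^{-0.01}$. The mean of $\mathsf B^f$, for the inefficient filter $f$, estimates the target mean within $\tilde O(N^{-0.98})$. By (b), no efficient method achieves $N^{-1/2-\tau}$. Averaging the curated examples, and ignoring the pool, already achieves $O(N^{-1/2})$.

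The lower bound also transfers to supervised learning, still under polynomial hardness alone.

**Corollary 4.** *Assume LWE, fix $\tau\in(0,1/2)$, and let $m^{-1/2}\le\gamma\le m^{-\tau}$. Suppose a polynomial-time learner sees $m$ examples of a $\gamma$-margin halfspace in the unit ball, with labels flipped independently with probability $1/3$. For large $m$, there is a distribution on which its excess error is $\Omega(m^{-\tau}/(\gamma\sqrt m))$ with probability at least $9/10$.*

The proofs rest on one construction (Lemma 9). It is a pseudorandom distribution that gives probability exactly zero to a small linearly separable set, and is extremely close to uniform at every other point.

### 1.2 Related work

Filtering is a form of learning from positive and unlabeled data (Denis, 1998; Liu et al., 2002). Anonymous (2026) proves that the optimization problem defining their filter is NP-hard at margin zero. That result leaves open other objectives and other forms of filter.

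The closest evidence for a gap concerns random classification noise. Diakonikolas et al. (2023) learn margin halfspaces efficiently from $\tilde O(1/(\gamma^2\epsilon^2))$ examples. They also give a lower bound of roughly $1/(\gamma^{1/2}\epsilon^2)$ for statistical queries and low-degree tests. Chandrasekaran et al. (2025) extend the upper bound to Massart noise. LWE-based hardness is known for Massart and agnostic learning of halfspaces under subexponential assumptions (Diakonikolas et al., 2022; Tiegel, 2023). Those instances are hard at every polynomial sample size, whereas zero-overlap filtering becomes easy with enough samples.

Relative to these works, our lower bound has three features.

1. It covers all efficient algorithms and needs only polynomial hardness of LWE.
2. It is nearly tight in $\gamma$, $p$, $N_{\mathsf S}$ and $N_{\mathsf B}$ together.
3. It remains nearly tight when labels can be requested adaptively.

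**Other sample–time gaps.** Such gaps have been derived from one-way functions (Decatur et al., 1999), planted clique (Berthet & Rigollet, 2013), random satisfiability (Daniely et al., 2013), and worst-case assumptions about NP (Blanc et al., 2025).

**Borrowed tools.** Our algorithms combine known ideas. The loss follows the convex formulation of du Plessis et al. (2015), and its analysis uses self-bounding gradients as in Srebro et al. (2010). The validation score is due to Lee & Liu (2003). Theorem 1(b) runs the perceptron with equivalence tests simulated by sampling (Angluin, 1988). The lower bound passes through random linear disequations (Ivanyos, 2008) and uses the collision estimate behind the leftover hash lemma (Håstad et al., 1999). Quadratic features were used in lattice-based hardness of learning by Klivans & Sherstov (2009).

## 2 Preliminaries

For a distribution $\mathsf D$, write $\mathsf D(f)=\Pr_{x\sim\mathsf D}[f(x)=1]$. If $\mathsf D(f)=0$, set $\mathsf D^f=\mathsf D$. The notation $\tilde O$ hides polylogarithmic factors in $N_{\mathsf S},N_{\mathsf B},1/\delta$. Features bounded by a known radius $R$ are handled by replacing $\gamma$ with $\gamma/R$.

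**Definition 1** (Overlap). *An instance has margin $\gamma\in(0,1]$ and overlap $\varepsilon_{\mathsf S},\varepsilon_{\mathsf O}$ if some $v$ with $\|v\|\le1$ satisfies*
$$\Pr_{\mathsf S}[\langle v,x\rangle\le\gamma]\le\varepsilon_{\mathsf S},\qquad \Pr_{\mathsf O}[\langle v,x\rangle\ge-\gamma]\le\varepsilon_{\mathsf O}.$$

For a filter $f$, define
$$\alpha=1-\mathsf S(f),\qquad \omega=\frac{1-p}{p}\,\mathsf O(f),\qquad \mathrm{err}(f)=\alpha+\omega .$$
When $\alpha<1$, let $\zeta=\omega/(1-\alpha+\omega)$, the share of accepted examples that come from $\mathsf O$. The next lemma is a variant of Lemma 3 of Anonymous (2026).

**Lemma 5.** *If $\alpha<1$, then $d_{\rm tv}(\mathsf B^f,\mathsf S)\le\alpha+\zeta$. For every $f$, $d_{\rm tv}(\mathsf B^f,\mathsf S)\le2\,\mathrm{err}(f)$.*

*Proof.* We have $\mathsf B^f=(1-\zeta)\mathsf S^f+\zeta\mathsf O^f$ and $d_{\rm tv}(\mathsf S^f,\mathsf S)=\alpha$, which gives the first claim. The second is trivial if $\alpha\ge1/2$. Otherwise it follows from $\zeta\le2\omega$. ∎

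Let $\chi$ be the law of a centered Gaussian of variance $n$, rounded to an integer and conditioned to lie in $[-n,n]$. An *LWE sample* with secret $s\in\mathbb Z^n$ and prime modulus $q$ is $(u,\langle u,s\rangle+e \bmod q)$, where $u\in\mathbb Z_q^n$ is uniform and $e\sim\chi$ is independent of $u$.

**Assumption 1** (LWE). *Let $q=q(n)\ge n^2$ be any polynomially bounded sequence of primes. Polynomial-size circuits have negligible advantage in distinguishing polynomially many LWE samples, with a common secret $s\sim\chi^n$, from uniform elements of $\mathbb Z_q^{n+1}$.*

This is the standard normal form of LWE (Applebaum et al., 2009). By Regev (2009), it holds if approximating the length of a shortest lattice vector within polynomial factors is hard in the worst case for polynomial-size quantum circuits, in all large dimensions.

Proofs omitted from the main text appear in the Appendix.

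## 3 Filtering Algorithms

**Algorithm without annotations.** Suppose first that we know $\gamma$ and an estimate $\hat p$ of $p$. Define the convex functions
$$\ell(u)=\begin{cases}0&u\le-\gamma,\\ (u+\gamma)^2/(2\gamma)&-\gamma\le u\le0,\\ u+\gamma/2&u\ge0,\end{cases}\qquad \psi(u)=\max\{\gamma-u,0\}-u-\gamma/2 .$$
We aim to minimize $L(w)=\mathbb E_{\mathsf B}\,\ell(\langle w,x\rangle)+p\,\mathbb E_{\mathsf S}\,\psi(\langle w,x\rangle)$. The linear part of $\psi$ refunds the penalty for accepting target examples that occur in the pool.

Given $m_{\mathsf S}$ target examples and $m_{\mathsf B}$ pool examples, set $w_1=0$ and $\eta=(\hat p\,m_{\mathsf B})^{-1/2}$. At step $t\le m_{\mathsf B}$, take the next pool example $x$ and a uniformly chosen target example $x'$. Let $w_{t+1}$ be the projection of $w_t-\eta g_t$ onto the unit ball, where
$$g_t=\ell'(\langle w_t,x\rangle)\,x+\hat p\,\psi'(\langle w_t,x'\rangle)\,x' .\tag{1}$$
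Output $f(x)=\mathbf 1[\langle\bar w,x\rangle\ge0]$, where $\bar w$ is the average of $w_1,\dots,w_{m_{\mathsf B}}$.

**Lemma 6.** *If $p\le\hat p\le(1+m_{\mathsf S}^{-1/2})p$ and $\eta\le\gamma/4$, then*
$$\mathbb E\,\mathrm{err}(f)\le O\Big(\frac1\gamma\Big(\varepsilon_{\mathsf S}+\frac{\varepsilon_{\mathsf O}}p+\frac1{\sqrt{m_{\mathsf S}}}+\frac1{\sqrt{p\,m_{\mathsf B}}}\Big)\Big).$$

**Unknown parameters.** We run (1) on a grid of guesses and compare the resulting filters on held-out data. The comparison does not use $p$.

**Lemma 7.** *Let $\mathcal F$ be a finite set of filters. Let $\mathsf S'$ and $\mathsf B'$ be the empirical distributions of $\lfloor N_{\mathsf S}/2\rfloor$ and $\lfloor N_{\mathsf B}/2\rfloor$ fresh samples. Let $\hat f$ minimize $\mathsf B'(f)/\mathsf S'(f)^2$ among the $f\in\mathcal F$ with $\mathsf S'(f)\ge1/2$, and be arbitrary if there is no such $f$. With probability at least $1-\delta$,*
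$$d_{\rm tv}(\mathsf B^{\hat f},\mathsf S)\le O\Big(\min_{f\in\mathcal F}\mathrm{err}(f)+\sqrt{\log(4|\mathcal F|/\delta)/N}\Big).$$

**Algorithm with annotations.** Here we run the perceptron. It is updated on curated examples that the current filter rejects, and on accepted pool examples that an annotation shows to come from $\mathsf O$. Only accepted examples are annotated, so the number of annotations does not grow with $1/p$. Appendix A gives the details and completes the proof of Theorem 1.

## 4 Lower Bounds on Error

### 4.1 A warm-up

Let the pool be uniform on a finite set. Let the target be the pool with a hidden set $H$ of mass $\mu$ removed; we call $H$ the *hole*. If $H$ has a short description, exhaustive search finds it from roughly $1/\mu$ target examples. But removing $H$ shifts each bounded statistic by only $O(\mu)$, and such a shift takes $1/\mu^2$ examples to measure.

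We cannot prove hardness by showing that the target is pseudorandom, because Theorem 1 learns $H$ from polynomially many examples. Instead we construct a second distribution that *is* pseudorandom. It also vanishes on $H$, and elsewhere its density is $1\pm\beta$ with $\beta$ close to $\mu$. This pointwise bound makes its KL-divergence from the target of order $\beta^2$. The two are therefore interchangeable until about $1/\mu^2$ examples have been seen.

### 4.2 A pseudorandom distribution with a hole

Fix an integer $k\ge3$. Let $n$ be large, and let $q\ge n^{3k}$ be a prime bounded by a polynomial in $n$. Set
$$M=\Big\lfloor\frac{q-1}{2n^2}\Big\rfloor\ge\frac q{4n^2},\qquad \mu=q^{-k},\qquad \beta=q^4\mu .$$
Let $\Omega$ be the set of integer matrices $X=[A\mid b]$ with
$$A\in\{-M,\dots,M\}^{k\times n},\qquad b\in\{-\tfrac{q-1}2,\dots,\tfrac{q-1}2\}^k .$$
Let $\mathsf U$ be uniform on $\Omega$. For $s\in\mathbb Z^n$ with $\|s\|_\infty\le n$, define the hole
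$$H_s=\{X\in\Omega: b=As\}.$$
Each entry of $As$ has magnitude at most $Mn^2\le(q-1)/2$. Hence $\mathsf U(H_s)=\mu$, and
$$b-As\equiv0\pmod q\iff X\in H_s.\tag{2}$$
Write $\mathsf U_s^{\rm in}$ and $\mathsf U_s^{\rm out}$ for $\mathsf U$ conditioned on $H_s$ and on its complement.

The hole becomes a margin halfspace under the feature map $\phi(X)=(X^\top X,\,1)/(kq^2)$.

**Lemma 8.** *We have $\|\phi(X)\|\le1$. For each $s$ there is a vector $v_s$ with $\|v_s\|\le1$ such that $\langle v_s,\phi(X)\rangle\le-2q^{-3}$ on $H_s$, and $\langle v_s,\phi(X)\rangle\ge2q^{-3}$ off $H_s$.*

The next lemma is the central step. Its idea is to disguise one LWE equation as a secret random combination of the $k$ equations that define the hole.

**Lemma 9.** *There are distributions $\mathsf P_s$ on $\Omega$ with the following properties.*

*(i) $\mathsf P_s(H_s)=0$, and $|\mathsf P_s(X)/\mathsf U(X)-1|\le\beta/2$ for every $X\notin H_s$.*

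*(ii) An expected polynomial-time procedure, which does not know $s$, turns LWE samples with secret $s$ into independent samples from $\mathsf P_s$. It turns uniform samples into independent samples from $\mathsf U$.*

*Proof.* **Step 1: disequations.** Given a sample $(u,r)$, choose a uniform nonzero $\lambda\in\mathbb Z_q$ and form $z=\lambda\cdot(u,\,r+n+1)$. Write $\bar s=(-s,1)$. For an LWE sample,
$$\langle z,\bar s\rangle=\lambda(e+n+1).$$
This is a uniform nonzero residue, because $1\le e+n+1<q$. It is independent of $\lambda u$, which is uniform. So $z$ is uniform on $\{z\in\mathbb Z_q^{n+1}:\langle z,\bar s\rangle\ne0\}$. For a uniform sample, $z$ is uniform on $\mathbb Z_q^{n+1}$.

**Step 2: good combinations.** For $c\in\mathbb Z_q^k$, let $\pi_c$ be the law of $\langle c,a\rangle \bmod q$, where $a$ is uniform on $\{-M,\dots,M\}^k$. Call $c$ *good* if $|q\pi_c(j)-1|\le1/(2n)$ for every $j\in\mathbb Z_q$. Good vectors are nonzero, and $\pi_c$ can be computed in time polynomial in $q$.

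Distinct values of $a$ are distinct modulo $q$, so they collide with probability $1/q$ under a uniform $c$. Therefore
$$\mathbb E_c\sum_j\big(\pi_c(j)-1/q\big)^2\le(2M+1)^{-k}\le(2n^2)^k\mu .$$
By Markov's inequality, and since $q\ge n^{3k}$ and $k\ge3$, for large $n$ we have
$$\Pr[c\text{ is not good}]\le4n^2q^2(2n^2)^k\mu\le q^3\mu.\tag{3}$$

**Step 3: lifting.** To produce one output, choose a fresh uniform good $c$. Draw vectors $z$ from Step 1 until one is accepted, accepting with probability
$$\tfrac12\prod_{i=1}^nq\,\pi_c(z_i)\ \in[\tfrac14,1].$$
Then output a uniform $X\in\Omega$ subject to $c^\top X\equiv z\pmod q$. This last draw can be made column by column using rejection sampling, since each column meets its constraint with probability at least $1/(2q)$.

Under $\mathsf U$, the columns of $X$ are independent and $\langle c,b\rangle$ is exactly uniform modulo $q$. So the acceptance probability is proportional to $\mathsf U(c^\top X\equiv z)$. For uniform inputs, the output law is therefore $\mathsf U$.

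For LWE inputs, the output law given $c$ is $\mathsf U$ conditioned on $\langle c,b-As\rangle\not\equiv0$. This event has probability exactly $1-1/q$. Defining $\mathsf P_s$ to be the output law, we get
$$\frac{\mathsf P_s(X)}{\mathsf U(X)}=\frac{\Pr[\langle c,b-As\rangle\not\equiv0\mid c\text{ good}]}{1-1/q}.$$

On $H_s$ the numerator is zero. Off $H_s$, (2) shows that the numerator would be exactly $1-1/q$ without the conditioning. By (3), conditioning changes it by at most $q^3\mu$. The ratio is thus within $2q^3\mu\le\beta/2$ of one. ∎

We cut off all sampling procedures after polynomially many steps. This adds error $2^{-n}$ per sample, which we ignore below.

Lemma 9 implies that no efficient method can pick out points of the hole at a rate above $\beta$. This one fact handles both annotations and the final output.

**Lemma 10.** *Assume LWE and let $s\sim\chi^n$. Suppose a polynomial-size circuit receives samples from $\mathsf P_s$, together with independent samples $X_1,\dots,X_m$ from $\mathsf U$, and marks at most $J$ of the $X_j$. Then*
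$$\Pr[\text{some marked }X_j\text{ lies in }H_s]\le\beta J+o(1).$$

*Proof.* Let $a_j$ be the probability that $X_j$ is marked. Let $h_j$ be the probability that it is marked and lies in $H_s$. Let $a_j'$ be the probability that it is marked in the modified experiment where $X_j\sim\mathsf P_s$.

By Lemma 9(ii), both experiments are indistinguishable from the one in which every sample comes from $\mathsf U$. So $|a_j-a_j'|\le\nu$ for all $j$, with $\nu$ negligible.

By Lemma 9(i), $a_j'\le(1+\beta)(a_j-h_j)$. Hence $h_j\le\beta a_j+\nu$. Summing over $j$ gives $\beta J+m\nu$. ∎

### 4.3 The hard instances

Fix parameters as in Theorem 2, and note that $1/N\le\rho\le1$. Choose a prime $q\in[N^{\tau/20},2N^{\tau/20}]$. Let $k$ be the least integer with $q^{-k}\le\rho q^{-13}$, so that $13\le k\le14+20/\tau$. Set
$$n=\lfloor q^{1/(3k)}\rfloor,\qquad T=\lfloor\gamma^{-2}q^{-6}\rfloor,\qquad \epsilon=\mu/q^2 .$$
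Then $q$ and $N$ are bounded by polynomials in $n$. For large $N$,
$$\mu\le\rho q^{-13},\qquad T\ge\gamma^{-2}q^{-7},\qquad \epsilon>\rho q^{-16}\ge N^{-\tau}\rho.\tag{4}$$

We hide $T$ holes in orthogonal blocks of coordinates. Let $\phi_t(X)$ be $\phi(X)$ placed in block $t$. Let $o$ be the unit vector in one extra coordinate. The dimension is at most $\gamma^{-2}\le N$.

Given secrets $s_1,\dots,s_T$, the target law within a block depends on which sample is scarce:

- **Case I** ($N=N_{\mathsf S}$): $\mathsf W_s=\mathsf U_s^{\rm out}$.
- **Case II** ($N=pN_{\mathsf B}<N_{\mathsf S}$): $\mathsf W_s=\mathsf P_s$.

Put $\mathsf V_s=(1-\mu)\mathsf W_s+\mu\mathsf U_s^{\rm in}$ and $p'=p/(1-\mu)\le2p$. With $t$ uniform in $\{1,\dots,T\}$, define:

- $\mathsf S$: the law of $\phi_t(X)$ for $X\sim\mathsf W_{s_t}$.
- $\mathsf B$: with probability $p'$, the point $\phi_t(X)$ for $X\sim\mathsf V_{s_t}$; otherwise the point $o$.

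Then $\mathsf B=p\mathsf S+(1-p)\mathsf O$, where $\mathsf O$ is supported on $o$ and the images of the holes. In Case I, $\mathsf V_s=\mathsf U$, so $\mathsf B$ does not depend on the secrets.

Let $v=(v_{s_1}/\sqrt T,\dots,v_{s_T}/\sqrt T,-1)/\sqrt2$. By Lemma 8, $v$ separates $\mathsf S$ from $\mathsf O$ with margin at least $2q^{-3}/\sqrt{2T}>\gamma$. The overlap is therefore zero.

An accurate output of any of our three kinds reveals many of the holes.

**Lemma 11.** *Suppose we are given one of the following:*

- *a filter with $d_{\rm tv}(\mathsf B^f,\mathsf S)\le\epsilon$;*
- *in Case I, a sampler with $d_{\rm tv}(\widehat{\mathsf S},\mathsf S)\le\epsilon$;*
- *in Case I, a vector with $\|\hat m-\mathbb E_{\mathsf S}[x]\|\le\gamma\epsilon$.*

*An efficient procedure, given this object and an index $t$, outputs a circuit for a set $E_t\subseteq\Omega$. For at least half of the indices $t$, with probability $1-o(1)$,*
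$$\mathsf U(E_t\,\triangle\,H_{s_t})\le\mu/4 .$$

### 4.4 The reduction

*Proof of Theorems 2 and 3.* Suppose a claim fails for arbitrarily large $N$. Pass to a subsequence on which $k$ is constant and the values of $n$ are distinct. By (4), we have algorithms that meet the hypothesis of Lemma 11 with probability more than $1/10$ on every instance above. We will use them to contradict Lemma 10.

**The ideal experiment.** Draw independent secrets $s_t\sim\chi^n$ and an independent uniform index $t^*$, and write $s=s_{t^*}$. Run the algorithm on the resulting instance, with correct annotations, and compute $E_{t^*}$. Draw $q/\mu$ fresh samples from $\mathsf U$. Call the first one that lies in $E_{t^*}$ the *final pick*.

Let $\mathcal E$ be the event that block $t^*$ receives at most $qQ/T$ annotation requests and the final pick lies in $H_s$.

At most $T/q$ blocks receive more than $qQ/T$ requests, and $t^*$ is independent of the run. If $\mathsf U(E_{t^*}\triangle H_s)\le\mu/4$, then the final pick exists with probability $1-o(1)$. Given that it exists, it lies in $H_s$ with probability at least $3/4$. Thus
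$$\Pr[\mathcal E]\ge\tfrac1{10}\big(\tfrac12-\tfrac1q\big)\tfrac34-o(1)>\tfrac1{30}.$$

**Changing one block.** Now generate the target examples of block $t^*$ from $\mathsf P_s$, and its pool examples from $\mathsf U$. Annotations are still answered correctly, according to membership in the holes.

In Case I, only the target sample changes. In Case II, only the pool sample changes. By Lemma 9(i), the relevant density ratio, $\mathsf P_s/\mathsf U_s^{\rm out}$ or $\mathsf V_s/\mathsf U$ respectively, lies in $[1-\beta,1+\beta]$. The KL-divergence is at most the $\chi^2$-divergence, so it is at most $\beta^2$ per affected example.

The expected number of affected examples is $N_{\mathsf S}/T$ in Case I and $p'N_{\mathsf B}/T$ in Case II. Both are at most $2N/T$. By (4) and $\gamma^2N\le\rho^{-2}$, the total divergence is at most
$$2N\beta^2/T\le2q^{15}\mu^2\gamma^2N\le2q^{-11}.$$
Pinsker's inequality shows that $\Pr[\mathcal E]\ge1/30-o(1)$ in the changed experiment.

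**Removing the secret.** Consider a marking algorithm that receives samples from $\mathsf P_s$ and $\mathsf U$, but does not know $s$. It chooses $t^*$ and the other secrets itself. It simulates the changed experiment, using the supplied samples for block $t^*$ and for the final pick.

It answers annotation requests outside block $t^*$ correctly. For a request inside block $t^*$, it marks the example and answers "$\mathsf S$". It aborts instead of serving more than $qQ/T$ such requests. At the end it marks the final pick. So it marks at most $J=qQ/T+1$ samples.

Couple this simulation with the changed experiment. The two runs agree until the simulation aborts or a point of $H_s$ in block $t^*$ is annotated. On $\mathcal E$, either the first such point is marked, or the runs agree throughout and the final pick is marked. In both cases a point of $H_s$ is marked, so this happens with probability at least $1/30-o(1)$.

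On the other hand, (4) and $\gamma^2Q\le1/\rho$ give
$$\beta J\le\beta+q^{12}\mu\gamma^2Q\le q^{-9}+q^{-1}=o(1).$$
This contradicts Lemma 10.

Finally, the reduction uses polynomially many samples, and its size is polynomial in $N$ and the size of the algorithm. Since $n\ge N^{\Omega(\tau^2)}$, the same proof gives the statement about subexponential size. ∎

## 5 Conclusion and Open Problems

Under LWE, at zero overlap and in the regime of Theorem 2, gradient descent and the perceptron are nearly optimal among efficient filtering methods. In the worst case, the faster statistical rate has to be paid for with superpolynomial time or with annotations.

Three questions remain. First, Theorem 1(a) multiplies the overlap by $1/\gamma$, and we do not show that this factor is necessary. Second, our lower bound does not cover margins of size $N^{-o(1)}$. Third, it does not cover annotations of synthetic points outside the pool. It would also be useful to know which natural pool distributions admit the fast rate efficiently.

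## A Missing Proofs from Section 3

**Proof of Lemma 6.** Suppressing the argument $\langle w,x\rangle$, we can write
$$L(w)=(1-p)\,\mathbb E_{\mathsf O}\,\ell+p\,\mathbb E_{\mathsf S}(\ell+\psi).$$
The function $\ell$ is nonnegative, vanishes for $u\le-\gamma$, and is at least $\gamma/2$ for $u\ge0$. The function $\ell+\psi$ is nonnegative, vanishes for $u\ge\gamma$, and is at least $\gamma$ for $u<0$. On $[-1,1]$, each of $\ell$, $\ell+\psi$ and $|\psi|$ is at most $3$. With $f_w(x)=\mathbf 1[\langle w,x\rangle\ge0]$, it follows that
$$L(w)\ge\tfrac{\gamma p}2\,\mathrm{err}(f_w),\qquad L(v)\le3(p\varepsilon_{\mathsf S}+\varepsilon_{\mathsf O}).\tag{5}$$

Define $\hat L$ from $L$ by replacing $p$ with $\hat p$ and $\mathbb E_{\mathsf S}$ with the average over the target sample. Let $\Delta=\sup_{\|w\|\le1}|\hat L(w)-L(w)|$.

We use a standard consequence of symmetrization and contraction (Ledoux & Talagrand, 1991). For a 2-Lipschitz $\psi$ and $m$ i.i.d. points in the unit ball, the expected supremum over $\|w\|\le1$ of the deviation of the average of $\psi(\langle w,x\rangle)$ from its mean is at most $8/\sqrt m$. Since $\hat p\le2p$, this gives $\mathbb E\Delta\le19p/\sqrt{m_{\mathsf S}}$.

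Given the target sample and $w_t$, the vector $g_t$ is an unbiased subgradient of $\hat L$ at $w_t$. Also $(\ell')^2\le\min\{1,2\ell/\gamma\}$, so $\mathbb E_{\mathsf B}(\ell')^2\le p+2L(w_t)/\gamma$. Hence the conditional second moment of $g_t$ is at most
$$2\,\mathbb E_{\mathsf B}(\ell')^2+8\hat p^2\le18p+4L(w_t)/\gamma .$$

Let $\Lambda$ be the average of $\mathbb EL(w_t)$ over $t$. Sum the inequalities
$$\|w_{t+1}-v\|^2\le\|w_t-v\|^2-2\eta\langle g_t,w_t-v\rangle+\eta^2\|g_t\|^2,$$
take expectations, and use the convexity of $\hat L$. This yields
$$\Lambda\le L(v)+2\,\mathbb E\Delta+\frac1{2\eta m_{\mathsf B}}+9\eta p+\frac{2\eta}\gamma\Lambda .$$
The last term is at most $\Lambda/2$. Therefore
$$\mathbb EL(\bar w)\le\Lambda\le2L(v)+O\big(p/\sqrt{m_{\mathsf S}}+\sqrt{p/m_{\mathsf B}}\big),$$
and (5) finishes the proof. ∎

**Proof of Lemma 7.** Let $e^*=\min_{\mathcal F}\mathrm{err}$ and $\theta=C\sqrt{\log(4|\mathcal F|/\delta)/N}$, for a large constant $C$. We may assume $e^*,\theta\le1/10$.

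By Chernoff bounds, with probability $1-\delta$ the following hold for all $f\in\mathcal F$:

- $|\mathsf S'(f)-\mathsf S(f)|\le\theta$;
- $|\mathsf B'(f)-\mathsf B(f)|\le\theta\,\mathsf B(f)$ whenever $\mathsf B(f)\ge p/4$.

The filter attaining $e^*$ then satisfies $\mathsf S'(f)\ge1/2$. Every filter with $\mathsf S'(f)\ge1/2$ has $\mathsf S(f)\ge1/4$, and so $\mathsf B(f)\ge p/4$. Its empirical score is thus within a factor $1\pm O(\theta)$ of
$$\frac{\mathsf B(f)}{\mathsf S(f)^2}=p\Big(\frac1{1-\alpha}+\frac\omega{(1-\alpha)^2}\Big).$$
This quantity is always at least $p(1+\mathrm{err}(f))$. It is at most $p(1+2\,\mathrm{err}(f))$ when $\mathrm{err}(f)\le1/10$. So $\mathrm{err}(\hat f)=O(e^*+\theta)$, and Lemma 5 applies. ∎

**Proof of Theorem 1(a).** Let $r=\lceil\log_2(2/\delta)\rceil$. We may assume $\gamma\sqrt N\ge C\sqrt r$ for a large constant $C$, since otherwise the bound is trivial.

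Split the first half of each sample into $r$ equal chunks, discarding remainders. On each pair of chunks, run (1) for every pair of guesses
$$\hat\gamma\in\{2^{-j}:j\ge0\}\cap[1/N_{\mathsf S},1],\qquad \hat p\in\{(1+N_{\mathsf S}^{-1/2})^{-j}:j\ge0\}\cap[1/N_{\mathsf B},1].$$
One pair has $\gamma/2\le\hat\gamma\le\gamma$ and $p\le\hat p\le(1+N_{\mathsf S}^{-1/2})p$. Definition 1 still holds with margin $\hat\gamma$, and the hypotheses of Lemma 6 are met.

By Markov's inequality, each chunk independently yields a filter within twice the bound of Lemma 6 with probability at least $1/2$. So some chunk does with probability at least $1-\delta/2$. Now apply Lemma 7, with failure probability $\delta/2$, to the held-out halves. There are polynomially many candidates, and each run takes $O(N_{\mathsf B}d)$ arithmetic operations. ∎

**Proof of Theorem 1(b).** Set $D=\lfloor\gamma^{-2}\rfloor+1$, $h=\lfloor Q/(4D)\rfloor$ and $\theta=\log(4D/\delta)/h$. We may assume $\theta\le1/2$ and $N\ge16\log(2/\delta)$, since otherwise the bound is trivial.

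Start from $w=0$ and repeat the following phase.

1. Read $h$ fresh target examples. If $f_w$ rejects one of them, $x$, set $w\leftarrow w+x$ and begin a new phase.
2. Read fresh pool examples until $f_w$ has accepted $h$ of them, and annotate those. If one of them, $x$, comes from $\mathsf O$, set $w\leftarrow w-x$ and begin a new phase.
3. Output $f_w$.

Each update raises $\langle w,v\rangle$ by at least $\gamma$ and raises $\|w\|^2$ by at most $1$. So there are at most $\gamma^{-2}$ updates and at most $D$ phases. We use at most $Dh\le Q/4$ annotations and at most $Dh\le N_{\mathsf S}$ target examples.

Imagine for now that the pool is unlimited. A filter with $\alpha>\theta$ passes step 1 with probability at most $e^{-\theta h}=\delta/(4D)$. The same bound holds for a filter with $\zeta>\theta$ passing step 2. So with probability at least $1-\delta/2$, neither event ever occurs. Lemma 5 then bounds the error by $2\theta$.

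Until such an event occurs, each pool example read is accepted with conditional probability at least $p/2$. We need at most $Dh\le pN_{\mathsf B}/4$ acceptances. By a Chernoff bound, the chance of exhausting $N_{\mathsf B}$ examples before such an event is at most $e^{-pN_{\mathsf B}/16}\le\delta/2$. ∎

## B Missing Proofs from Section 4

**Proof of Lemma 8.** We have $\|X^\top X\|_F\le\|X\|_F^2\le k(nM^2+q^2/4)\le kq^2/2$, so $\|\phi(X)\|\le1$.

Let $v_s=(\bar s\bar s^\top,-1/2)/(2n^3)$. Since $\|\bar s\|^2\le n^3+1$, we have $\|v_s\|\le1$. Moreover,
$$\langle v_s,\phi(X)\rangle=\frac{\|b-As\|^2-1/2}{2kq^2n^3}.$$
The integer $\|b-As\|^2$ is zero on $H_s$ and at least one elsewhere. The claim follows because $q\ge8kn^3$ for large $n$. ∎

**Proof of Lemma 11.** *Filters.* Take $E_t=\{X:f(\phi_t(X))=0\}$. We have $\mathsf B(f)>0$, since otherwise the error would be $1-p>\epsilon$.

The distribution $\mathsf B^f$ has no mass on $\{f=0\}$, so $1-\mathsf S(f)\le\epsilon$. Off the hole, $\mathsf W_s\ge\mathsf U/2$ pointwise. Hence
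$$\frac1T\sum_t\mathsf U(E_t\setminus H_{s_t})\le2\epsilon .$$

The supports of $\mathsf S$ and $\mathsf O$ are disjoint, so
$$(1-p)\mathsf O(f)\le\epsilon\,\mathsf B(f)\le\epsilon\big(p+(1-p)\mathsf O(f)\big).$$
It follows that
$$\frac{p'}T\sum_t\mathsf U(H_{s_t}\setminus E_t)\le(1-p)\mathsf O(f)\le2\epsilon p .$$
Since $p'\ge p$, the average of $\mathsf U(E_t\triangle H_{s_t})$ over $t$ is at most $4\epsilon$. For at least half of the indices it is therefore at most $8\epsilon\le\mu/4$.

*Samplers and means.* For $i\le n$, one coordinate of $\phi$ is
$$g_i(X)=\frac1{kq^2}\sum_{j=1}^kA_{ji}b_j .$$
Its mean under $\mathsf U$ is zero. Under $\mathsf U_s^{\rm in}$, the matrix $A$ is uniform and $b=As$. The mean is then $s_i\sigma^2/q^2$, where $\sigma^2=M(M+1)/3$. Consequently
$$\mathbb E_{\mathsf U_s^{\rm out}}\,g_i=-\kappa s_i,\qquad \kappa:=\frac{\mu\sigma^2}{(1-\mu)q^2}\ge\frac\mu{48n^4}\ge\frac\mu q=q\epsilon .$$
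The number $\kappa$ is known. So estimates of these $n$ means, each within $5\epsilon$, determine $s$ by rounding. We then output $E_t=H_{s_t}$. It remains to obtain such estimates for half of the blocks.

Given $\hat m$, at least half of the blocks have error at most $\gamma\epsilon\sqrt{2/T}$ in Euclidean norm. Multiply the coordinates of such a block by $T$. This estimates the required means within $\gamma\epsilon\sqrt{2T}\le2\epsilon$.

Given a sampler, let $Z_t$ be the set of nonzero vectors in the unit ball that are supported on block $t$. These sets are disjoint, so $\sum_t|\widehat{\mathsf S}-\mathsf S|(Z_t)\le2\epsilon$. At least half of the terms are at most $4\epsilon/T$.

For such a block, consider $T\cdot\mathbf 1[x\in Z_t]$ times the coordinate of $x$ that corresponds to $g_i$ in block $t$. Its mean under $\widehat{\mathsf S}$ is within $4\epsilon$ of $-\kappa(s_t)_i$. By Hoeffding's inequality, $nT^2/\epsilon^2$ draws from the sampler estimate all $n$ of these means within a further $\epsilon$, with probability $1-o(1)$. ∎

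**Proof of Corollary 4.** Apply Theorem 2 with $p=1/2$, $Q=0$, $N_{\mathsf S}=m$ and $N_{\mathsf B}=2m$. Decrease $\tau$ if necessary, so that the learner meets the size bound.

Generate each labeled example as follows:

- with probability $4/9$, take a fresh pool example and label it $0$;
- with probability $2/9$, take a fresh pool example and label it $1$;
- with probability $3/9$, take a fresh target example and label it $1$.

The marginal distribution is $\frac23\mathsf S+\frac13\mathsf O$. On each component the label is wrong with probability exactly $1/3$, independently of the point. A hypothesis $f$ therefore has excess error
$$\tfrac13\big(\tfrac23(1-\mathsf S(f))+\tfrac13\mathsf O(f)\big)\ge\tfrac19\,\mathrm{err}(f)\ge\tfrac1{18}\,d_{\rm tv}(\mathsf B^f,\mathsf S),$$
where the last step is Lemma 5. Theorem 2 now gives the claim. ∎
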